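# Tight Regret Bounds for Information Directed Sampling on Every Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Buccapatnam and Shroff proposed three Information Directed Sampling (IDS) policies for $K$-armed bandits with graph feedback. They asked whether the Bayesian regret of IDS-N and IDSN-LP scales with the independence number, and whether the bound for IDS-LP can be tightened. We determine the worst-case regret of all three policies up to absolute constants, for priors of bounded entropy, on every directed graph and at every horizon $T\ge K^8$. For IDS-N and IDSN-LP it is $\sqrt{\mu_T T}$, where $\mu_T$ is the size of the largest acyclic induced subgraph with at most $T$ directed paths. This reaches $\sqrt{KT}$ on a graph of independence number one, under a prior for which Thompson sampling has regret at most $\sqrt T$. For IDS-LP it is $\sqrt{\kappa T}$, where $\kappa$ is $K$ minus the minimum out-degree. Finally, we show that side observations can do harm. With the prior held fixed, adding one star to the edgeless graph multiplies the regret of all three policies by $\Omega(\sqrt K)$. All lower bounds use independent Bernoulli actions.

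## 1 Introduction

In a bandit problem with graph feedback, playing an action also reveals the outcomes of its out-neighbors in a graph. Thompson sampling uses these side observations only to update its posterior. IDS (Russo and Van Roy 2014) weighs the regret of an action against everything that the action reveals, so one expects it to profit more from the graph.

Liu, Buccapatnam, and Shroff (2018), henceforth LBS, developed this idea into the policies IDS-N, IDSN-LP and IDS-LP. Let $H$ be the prior entropy of the optimal action and $\chi$ the clique cover number. They proved the regret bound $\sqrt{\chi TH/2}$ for the first two policies and for Thompson sampling (TS-N), and $\sqrt{KTH/2}$ for IDS-LP. All three IDS policies beat TS-N in their experiments, and IDS-LP did best.

LBS closed with two questions about these bounds. Can $\chi$ be replaced by the independence number $\beta$ for IDS-N and IDSN-LP, by virtue of their use of the graph? Does IDS-LP obey a better bound? We settle both.

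- We find the graph number $\mu_T$ that governs IDS-N and IDSN-LP, with matching bounds on every graph (Theorem 1). At long horizons it is the maximum acyclic subgraph number, so the answer to the first question is negative for directed graphs. In terms of $\beta\le K/2$, the exact worst-case order is $\sqrt{\min\{K,\beta\log T\}\,T\log K}$ (Corollary 2).
- We do the same for IDS-LP, whose regret is governed by the action that observes the least (Theorem 2). Its bound improves when every action observes most of the others, and under random graph feedback (Theorem 3). On two disjoint cliques its order cannot be improved at all (Corollary 3).
- We construct a prior on which the three policies have regret at most $\sqrt T$ without side observations and $\Omega(\sqrt{KT})$ with them (Theorem 4).

The results also hold for the versions of these policies that use the exact information gain, and hence for the original IDS.

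## 2 Related Work

Graph feedback was introduced by Mannor and Shamir (2011). The closest work to ours is Liu, Zheng, and Shroff (2018), who proved the bound $\sqrt{\mathrm{mas}(G)\,TH/2}$ for TS-N, IDS-N and IDSN-LP. Here $\mathrm{mas}(G)$ is the maximum acyclic subgraph number. This answers the first question positively for undirected graphs, where $\mathrm{mas}=\beta$. They pointed out the gap that remains for directed graphs.

For directed graphs, bounds of order $\sqrt{\beta T\log K\log(KT)}$ are known for Thompson sampling with forced exploration (Liu, Zheng, and Shroff 2018), for Thompson sampling itself (Bubeck and Sellke 2020), and for IDS with an offset in the information ratio (Hao, Lattimore, and Qin 2022). Zimmert and Lattimore (2019) showed that mirror descent attains $O(\sqrt{\beta T\log^3K})$. The problem therefore does not require a factor $\log T$. We show that the IDS policies do.

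Alon et al. (2013) observed that geometric weights on a transitive tournament make the variance term in the analysis of Exp3 linear in $K$. We borrow these weights. They show that one sampling distribution is bad in one round, whereas a lower bound for IDS must handle the best sampling distribution in every round. Our device for this is a set of decoy actions, which stops the policy from updating the bad part of its posterior.

Hao, Lattimore, and Qin (2022) proved a lower bound for conditional IDS with graph feedback, which relies on that policy ignoring future contexts. Russo and Van Roy (2022) stressed that identifying the exact optimal action can be wasteful, and our decoys exploit the same weakness. We know of no published lower bound for the policies of LBS beyond those that hold for all policies.

## 3 Problem Formulation

### 3.1 Stochastic Bandit Model

The action set is $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Action $a$ has an unknown reward distribution on $[0,1]$ with mean $\theta_a$. A *prior* always means one under which these $K$ distributions are independent. Given them, the outcomes $Y_{t,a}$ are independent over times and actions. The optimal action $A^*$ maximizes $\theta_a$, with ties broken by a fixed rule. A policy $\pi$ that plays $A_1,A_2,\dots$ has Bayesian regret
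$$R(T,\pi)=\mathbb E\sum_{t=1}^T(\theta_{A^*}-\theta_{A_t}).$$

Logarithms are natural unless a base is shown. The letter $c$ denotes positive absolute constants, and the constants in $\Theta(\cdot)$ are absolute.

### 3.2 Graph Feedback Model

Let $G$ be a known directed graph on $\mathcal K$. An undirected edge stands for two opposite arcs. Let $N(a)$ consist of $a$ and its out-neighbors. Playing $a$ at time $t$ reveals $Y_{t,b}$ for all $b\in N(a)$, and we say that $a$ *observes* these actions. The matrix $\mathbf G$ has entries $\mathbf G(a,b)=\mathbf 1\{b\in N(a)\}$. Self-loops are ignored in degrees, paths and cycles.

The independence number $\beta(G)$ is the largest size of a set that spans no arc. The number $\mathrm{mas}(G)$ is the largest size of a set that spans no directed cycle. We need two more numbers.

**Definition 1.** $\mu_T(G)$ is the largest number of vertices in an acyclic induced subgraph of $G$ that has at most $T$ directed paths, where single vertices count as paths. $\kappa(G)$ is $K$ minus the minimum out-degree of $G$.

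For $T\ge K$ we have $\beta\le\mu_T\le\mathrm{mas}\le\kappa$. A path in an acyclic graph is determined by its vertex set, so $\mu_T=\mathrm{mas}$ once $T\ge2^{\mathrm{mas}}$. In the *transitive tournament*, $a$ observes every $b\le a$. It has $\beta=1$ and $\mu_T=\min\{K,\lfloor\log_2(T+1)\rfloor\}$.

**Proposition 1.** *For every graph, $\mu_T(G)\le2\beta(G)(1+\log_2T)$.*

In the *Erdős–Rényi model*, each action other than $A_t$ is revealed independently with a known probability $r_t$ after $A_t$ is chosen. The matrix $\mathbf G$ at time $t$ then has diagonal entries $1$ and all other entries $r_t$.

### 3.3 Randomized Policies

A subscript $t$ on $\mathbb P$, $\mathbb E$ or the mutual information $I$ refers to the posterior before round $t$. A policy draws $A_t$ from a history-dependent distribution $\pi_t$. Define
$$\alpha_t(a)=\mathbb P_t(A^*=a),\qquad \Delta_t(a)=\mathbb E_t[\theta_{A^*}-\theta_a],$$
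$$h_t(a)=I_t(A^*;Y_{t,a}),\qquad g_t(a)=I_t\big(A^*;(Y_{t,b})_{b\in N(a)}\big).$$
In the Erdős–Rényi model, $g_t$ is averaged over the graph. The actions remain independent under the posterior, so $g_t\ge\mathbf Gh_t$ coordinatewise (LBS, Proposition 1).

## 4 Algorithms

LBS measure information by $v_t=\mathbf Gh_t$, and mention $v_t=g_t$ as an alternative. Their policies choose $\pi_t$ in the probability simplex as follows.

- **TS-N** takes $\pi_t=\alpha_t$.
- **IDS-N** minimizes $(\pi^\top\Delta_t)^2/\pi^\top v_t$, with the convention $0/0=0$.
- **IDSN-LP** minimizes $\pi^\top\Delta_t$ subject to $\pi^\top v_t\ge\alpha_t^\top v_t$.
- **IDS-LP** minimizes $\pi^\top\Delta_t$ subject to $\pi^\top v_t\ge\alpha_t^\top h_t$.

We call the last three the *IDS policies*. Our results hold for both choices of $v_t$ and for every way of selecting among optimal solutions.

## 5 Regret Analysis

We begin with a general lower bound and then apply it to each policy. All proofs are in the Appendix.

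**Definition 2 (Decoy prior).** Fix an action $z$ and disjoint sets $D,B\subseteq\mathcal K\setminus\{z\}$ of sizes $m,n\ge1$. Fix positive numbers $\eta$ and $(\delta_b)_{b\in B}$, and put
$$C=\{z\}\cup D,\qquad \rho=10^{-5}\eta/\sqrt n,\qquad q_b=\rho/\delta_b .$$
We require
$$\eta^2T\le\frac{\log(1+m)}{200},\qquad 8\eta\le\delta_b\le\frac14,\qquad\sum_{b\in B}q_b\le\frac18. \tag{1}$$
The rewards are Bernoulli, with the following independent means.

- The action $z$ has mean $1/2$.
- A *decoy* $d\in D$ has mean $1/2+\eta$ with probability $2/(m+2)$, and $1/2-\eta$ otherwise.
- A *long shot* $b\in B$ has mean $1/2+\delta_b$ with probability $q_b$, and $1/2-\delta_b$ otherwise.
- Every other action $a$ has mean $0$, and we set $\delta_a=1/2$.

A decoy or long shot is *high* if its mean exceeds $1/2$, and *low* otherwise. We place the prior on a graph in one of two ways.

**Condition (A).**

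1. Some $u\in D$ observes all of $D$, the action $z$ observes no decoy, and no action of $C$ observes a long shot.
2. Every $a\notin C$ satisfies $\sum_{b\in N(a)\cap B}\delta_b\le2\delta_a$.

**Condition (B).** Every decoy observes all of $D$ and no long shot. If $m>1$, the same is true of $z$.

**Proposition 2 (General lower bound).** *For a decoy prior,*
$$R(T,\pi)\ge\frac{\eta T\sqrt n}{2\cdot10^6}$$
*holds for all three IDS policies under Condition (A), and for IDS-LP under Condition (B).*

The mechanism is as follows. As long as the long shots are unobserved, they cause regret of about $n\rho$ per round. Condition (A2) limits the information about them to $O(\rho)$ nats per unit of regret. The decoys hardly matter for the reward, but they supply about $\eta^2$ nats per round about $A^*$. This is the better rate when $n\rho^2\ll\eta^2$, so the policy studies the decoys and ignores the long shots. By (1), with constant probability the decoys are still unresolved at time $T$.

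### 5.1 Deterministic Graph

**Theorem 1.** *Let $G$ be any directed graph, and let $\pi$ be IDS-N or IDSN-LP.*

1. *For every prior and every $T$,*
$$R(T,\pi)\le4\sqrt{\mu_T(G)\,T\,H(\alpha_1)}+8K^2 .$$
2. *For every $T\ge K^8$ there is a prior with Bernoulli rewards and $H(\alpha_1)\le1$ such that*
$$R(T,\pi)\ge c\sqrt{\mu_T(G)\,T}\qquad\text{and}\qquad R(T,\text{TS-N})\le\sqrt T .$$

For $T\ge K^8$, the worst-case regret over priors with $H(\alpha_1)\le1$ is therefore $\Theta(\sqrt{\mu_TT})$. Taking $T$ large shows that the bound $\sqrt{\mathrm{mas}(G)\,TH(\alpha_1)/2}$ of Liu, Zheng, and Shroff (2018) has the right order on every graph.

**Corollary 1.** *Fix $G$, and let $\pi$ be IDS-N or IDSN-LP. The least $\gamma$ such that $R(T,\pi)\le\sqrt{\gamma TH(\alpha_1)}$ for all priors and horizons is $\Theta(\mathrm{mas}(G))$.*

In particular, no bound of the form $f(\beta)K^{1/2-\varepsilon}\sqrt T$ with $\varepsilon>0$ holds for these policies. The next result gives the best bound that can be stated in terms of $\beta$, with no restriction on the entropy.

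**Corollary 2.** *Let $K\ge4$, $1\le\beta\le K/2$ and $T\ge K^8$. Over all priors and all graphs with independence number $\beta$, the worst-case regret of IDS-N, and that of IDSN-LP, is*
$$\Theta\Big(\sqrt{\min\{K,\beta\log T\}\;T\log K}\Big).$$
*For $\beta=1$ this order is attained on the transitive tournament.*

We turn to IDS-LP.

**Theorem 2.** *Let $G$ be any directed graph.*

1. *For every prior and every $T$, $\;R(T,\text{IDS-LP})\le\sqrt{\kappa(G)\,T\,H(\alpha_1)}$.*
2. *For every $T\ge K^2$ there is a prior with Bernoulli rewards and $H(\alpha_1)\le1$ such that $R(T,\text{IDS-LP})\ge c\sqrt{\kappa(G)\,T}$.*

Hence one action of out-degree at most $K/2$ suffices to force regret of order $\sqrt{KT}$, however dense the rest of the graph is. The entropy factor in the bound of LBS can also be necessary.

**Corollary 3.** *Let $K\ge4$ and $T\ge K^2$. On two disjoint cliques of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, the worst-case regret of IDS-LP is $\Theta(\sqrt{KT\log K})$.*

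On this graph the other three policies have regret at most $\sqrt{T\log K}$, by the clique cover bound of LBS.

### 5.2 Erdős–Rényi Random Graph

When the graph is drawn after the decision, no action is persistently blind to another. The weakness of IDS-LP then disappears.

**Theorem 3.** *In the Erdős–Rényi model, for every prior,*
$$R(T,\text{IDS-LP})\le\sqrt{\frac{H(\alpha_1)}2\sum_{t=1}^T\min\{K,1/r_t\}} .$$

Since $\min\{K,1/r\}\le2K/(Kr+1-r)$, this is within a factor $\sqrt2$ of the bound that LBS proved for the other three policies.

## 6 Harmful Side Observations

Adding arcs to the graph cannot increase the optimal Bayesian regret, because a policy may ignore them. For the IDS policies it can increase the regret polynomially, even when the graph is undirected and the horizon is polynomial in $K$.

**Theorem 4.** *Let $K\ge4$ and $T\ge K^4$. Let $G_0$ be the edgeless graph, and let $G_1$ consist of an undirected star on $\lfloor K/2\rfloor$ actions together with isolated actions. There is a single prior with Bernoulli rewards under which*

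- *each IDS policy has regret at most $\sqrt T$ on $G_0$;*
- *each IDS policy has regret at least $c\sqrt{KT}$ on $G_1$;*
- *TS-N has regret at most $\sqrt T$ on both graphs.*

The vertices of the star are the decoys. Observed one at a time, they yield too little information to distract the policy at any great cost. The center of the star observes them all at once.

## 7 Conclusion

We have shown that $\mu_T$ governs IDS-N and IDSN-LP on every feedback graph, and that $\kappa$ governs IDS-LP. The lower bounds share one cause: the policies value all information about $A^*$ equally, whatever its effect on the reward.

The hard priors depend on the horizon, as is usual for worst-case bounds. We have not optimized the constants or the thresholds on $T$, and the separations are asymptotic in $K$, so they do not conflict with the five-action experiments of LBS. On the tournament, regret $\sqrt{KT}$ at bounded entropy needs a horizon exponential in $K$ for IDS-N and IDSN-LP, and Theorem 1 shows that this is unavoidable.

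Two questions remain. For priors of unrestricted entropy, Theorems 1 and 2 determine the worst case on a given graph only within a factor $\sqrt{\log K}$, and Corollaries 2 and 3 close this gap only for particular graphs. We have also not treated deterministic graphs that change with time.

## Appendix A: Proof

We collect three facts and five lemmas before proving the results of the main text. Facts 1 and 2 are standard steps from Russo and Van Roy (2016). We drop the subscript $t$ when the round is fixed.

**Fact 1.** *If $\pi_t^\top\Delta_t\le\epsilon+\sqrt{\gamma_t\,\pi_t^\top v_t}$ almost surely for constants $\epsilon$ and $\gamma_t$, then*
$$R(T,\pi)\le\epsilon T+\sqrt{\mathcal I\sum_{t=1}^T\gamma_t},\qquad\text{where }\ \mathcal I=\mathbb E\sum_{t=1}^T\pi_t^\top v_t\le H(\alpha_1).$$

This follows from the Cauchy–Schwarz inequality, $v_t\le g_t$, and the chain rule for mutual information.

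**Fact 2.** *Let $e_t(a)=\mathbb E_t[\theta_a\mid A^*=a]-\mathbb E_t[\theta_a]$, with $e_t(a)=0$ if $\alpha_t(a)=0$. Then*
$$\alpha_t^\top\Delta_t=\sum_a\alpha_t(a)e_t(a),\qquad 2\alpha_t(a)e_t(a)^2\le I_t(\mathbf 1\{A^*=a\};Y_{t,a})\le h_t(a).$$
*Consequently $(\alpha_t^\top\Delta_t)^2\le\frac K2\alpha_t^\top h_t$ and $(\alpha_t^\top\Delta_t)^2\le\frac12\sum_ah_t(a)$.*

The two displayed inequalities come from Pinsker's inequality and data processing. The consequences follow by Cauchy–Schwarz.

**Fact 3.** *Let $\delta\le1/4$. Let $\theta$ equal $1/2+\delta$ with probability $p$, and $1/2-\delta$ otherwise. Let $Y\sim\mathrm{Bernoulli}(\theta)$ and $p'=\mathbb P(\theta>1/2\mid Y)$. Then*
$$I(\theta;Y)\le22p\delta^2,\qquad \mathbb E(p'-p)^2\le22p^2\delta^2 .$$
*The KL and $\chi^2$ divergences between $\mathrm{Bernoulli}(1/2+\delta)$ and $\mathrm{Bernoulli}(1/2-\delta)$ are at most $22\delta^2$.*

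Indeed, for Bernoulli means $x,y\in[1/4,3/4]$,
$$\mathrm{KL}\le\chi^2=\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2.$$
This gives the last claim, and also $I(\theta;Y)\le\frac{16}3\mathrm{Var}(\theta)\le22p\delta^2$. A direct computation gives $\mathbb E(p'-p)^2=(2\delta p(1-p))^2/\mathrm{Var}(Y)$, and $\mathrm{Var}(Y)\ge3/16$.

We write $H_2$ for the binary entropy, and use $H_2(q)\le q\log(e/q)\le3q^{4/5}$.

**Lemma 1.** *Let $\alpha$ be a distribution on $\mathcal K$. Put $Q(a)=\sum_{b:\,a\in N(b)}\alpha(b)$ and $U=\{a:Q(a)\ge2K/T\}$. Then $\sum_{a\in U}\alpha(a)/Q(a)\le8\mu_T(G)$.*

*Proof.* Mark each $a\in U$ independently with probability $\alpha(a)/(4Q(a))$. Let $Z_a$ be the sum of $Q(b)$ over the marked $b\ne a$ that observe $a$. Let $S$ be the set of marked $a$ with $Z_a\le Q(a)/2$.

The variable $Z_a$ is independent of the mark of $a$, and $\mathbb EZ_a\le Q(a)/4$. By Markov's inequality, $\mathbb E|S|\ge\frac18\sum_{a\in U}\alpha(a)/Q(a)$. It remains to show that $|S|\le\mu_T$ always holds.

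Along every arc inside $S$, the value of $Q$ at least doubles. Hence $S$ is acyclic. Let $P(a)$ count the paths in $S$ that end at $a$. Induction in topological order gives $P(a)\le TQ(a)/K$, because
$$P(a)=1+\sum_{b\in S\setminus\{a\}:\,a\in N(b)}P(b)\le\frac{TQ(a)}{2K}+\frac TKZ_a\le\frac{TQ(a)}K .$$
Since $Q\le1$, the set $S$ spans at most $T$ paths. ∎

The next property of IDS appears in Kirschner et al. (2021). We include its proof.

**Lemma 2.** *IDS-N satisfies $\pi_t^\top\Delta_t\le2\min_a\Delta_t(a)$.*

*Proof.* Put $x=\pi^\top\Delta$, $y=\pi^\top v$ and $x_0=\min_a\Delta(a)$, and suppose that $x>0$. The minimal ratio is finite by Fact 2, so $y>0$. Mix $\pi$ with a minimizer of $\Delta$, giving the latter weight $s$. The ratio of the mixture is at most $((1-s)x+sx_0)^2/((1-s)y)$, with equality at $s=0$. The logarithmic derivative of this expression at $s=0$ is $(2x_0-x)/x$, and optimality of $\pi$ forces it to be nonnegative. ∎

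The next lemma uses one entropy budget per action, as in Bubeck and Sellke (2020).

**Lemma 3.** *Suppose that a decoy prior has $\eta\le1/(20\sqrt T)$ and $q_b\le10^{-5}K^{-5/2}$ for all $b\in B$. Then $H_2(q_b)\le3\cdot10^{-4}K^{-2}$, and TS-N has regret at most $\sqrt T$ on every graph.*

*Proof.* The first claim follows from $H_2(q)\le3q^{4/5}$. By Fact 2, the regret of TS-N is $\mathbb E\sum_t\sum_a\alpha_t(a)e_t(a)$. Actions with known means contribute nothing, and the decoys contribute at most $2\eta T$ in total.

TS-N plays a long shot $b$ with probability $\alpha_t(b)$. By Fact 2, its expected information gain about $\mathbf 1\{A^*=b\}$ in round $t$ is at least $2\alpha_t(b)^2e_t(b)^2$. The expected total gain is at most $H_2(\alpha_1(b))\le H_2(q_b)$. By Cauchy–Schwarz, $b$ contributes at most $\sqrt{TH_2(q_b)/2}\le\sqrt T/(50K)$. The sum of all contributions is less than $\sqrt T$. ∎

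**Lemma 4.** *For every $T$ there is a prior with Bernoulli rewards and $H(\alpha_1)\le1$ under which, on every graph, every policy has regret at least $\sqrt T/120$ and TS-N has regret at most $\sqrt T$.*

*Proof.* This is the usual two-point argument. Let $\eta=1/(20\sqrt T)$. Let $\theta_1=1/2$, let $\theta_2=1/2\pm\eta$ with equal probabilities, and let all other means be $0$. The two laws of the history have KL divergence at most $22\eta^2T$, and hence total variation distance at most $1/2$. In each round, any policy therefore misses $A^*$ with probability at least $1/4$, at a cost of at least $\eta$. TS-N plays only actions 1 and 2, so it loses at most $\eta$ per round. ∎

**Lemma 5.** *Let $T\ge K^8$, and let $z,u,D,B$ satisfy (A1). Suppose there are weights $w_b\in[1,T^{1/8}]$ on $B$ with $\sum_{b\in N(a)\cap B}w_b\le2w_a$ for all $a\in B$. Then*
$$\eta=\frac1{20}\sqrt{\frac{\log(1+m)}T},\qquad\delta_b=\frac{w_b}{4nT^{1/8}}$$
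*define a decoy prior that satisfies Condition (A). If $m=1$, this prior meets the hypotheses of Lemma 3 and has $H(\alpha_1)\le1$.*

*Proof.* Condition (A2) holds for $a\in B$ by assumption. It holds for the actions of mean zero because $\sum_{b\in B}\delta_b\le1/4$. Since $T^{3/8}\ge K^3$,
$$\frac\eta{\delta_b}\le\frac{n\sqrt{\log(1+m)}}{5K^3}\le\frac18,\qquad q_b\le\frac{10^{-5}\sqrt{\log(1+m)}}{5K^{5/2}} .$$
These bounds give (1), and for $m=1$ they give the hypotheses of Lemma 3. Since $A^*$ is a function of the means, for $m=1$ we also have $H(\alpha_1)\le\log2+\sum_bH_2(q_b)\le1$. ∎

### A.1 Proof of Proposition 1

Let $S$ attain $\mu_T$, and let $P(a)\in[1,T]$ count the paths in $S$ that *start* at $a$. Then
$$P(a)=1+\sum_{b\in(N(a)\cap S)\setminus\{a\}}P(b). \tag{2}$$
Split $S$ into at most $1+\log_2T$ classes of the form $\{a:2^j\le P(a)<2^{j+1}\}$. By (2), each vertex has at most one out-neighbor in its own class. It therefore starts a unique maximal path inside the class, and the parity of the length of that path is a proper 2-coloring of the class. Each class thus has at most $2\beta$ vertices. ∎

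### A.2 Proof of Proposition 2

Let $p_t(d)$ be the posterior probability that decoy $d$ is high. Define the total odds
$$O_t=\sum_{d\in D}\frac{p_t(d)}{1-p_t(d)},\qquad\text{so that } O_1=2.$$
Call round $t$ *quiet* if $1<O_t<3$ and no long shot has been observed before round $t$. Steps 1 to 5 show that the policy observes no long shot in a quiet round. Step 6 shows that, with constant probability, every round is quiet.

**Step 1: regrets in a quiet round.** The long shots still have their prior law, so all of them are low with probability at least $7/8$. Each decoy has $p(d)\le3/4$. The probability that all decoys are low lies between $e^{-O_t}\ge e^{-3}$ and $1/(1+O_t)\le1/2$. Therefore
$$\alpha(z)\ge\tfrac78e^{-3}\ge\tfrac1{24},\qquad\sum_{d\in D}\alpha(d)\ge\tfrac7{16},\qquad\alpha(b)\le q_b\ \ (b\in B), \tag{3}$$
and $\alpha$ vanishes outside $C\cup B$.

The posterior means in $C$ lie within $\eta$ of $1/2$. An action $a\notin C$ has posterior mean at most $1/2-\frac34\delta_a$, and $\eta\le\delta_a/8$. Hence, for $i,j\in C$ and $a\notin C$,
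$$|\Delta(i)-\Delta(j)|\le2\eta,\qquad\Delta(a)-\Delta(i)\ge\delta_a/2. \tag{4}$$

Next, every $i\in C$ satisfies
$$\max\{\tfrac14\eta,\ \tfrac34n\rho\}\le\Delta(i)\le2\eta+n\rho. \tag{5}$$
The upper bound follows from $\theta_{A^*}\le\frac12+\eta+\sum_{b\in B}\delta_b\mathbf 1\{b\text{ is high}\}$.

For the first lower bound, note that a decoy is low with probability at least $1/4$, and $z$ then beats it by $\eta$. With probability at least $1/2$, some decoy beats $z$ by $\eta$.

For the second lower bound, $b$ is the only high long shot with probability at least $\frac78q_b$. On that event it beats $i$ by at least $\frac78\delta_b$. These events are disjoint, so $\Delta(i)\ge\frac{49}{64}n\rho$.

**Step 2: information in a quiet round.** An optimal decoy must be high. So $e(d)=2\eta(1-p(d))\ge\eta/2$ for $d\in D$. Fact 2 and (3) give
$$h(D):=\sum_{d\in D}h(d)\ge2\cdot\frac7{16}\cdot\frac{\eta^2}4\ge\frac{\eta^2}5. \tag{6}$$
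For $b\in B$, data processing, independence and Fact 3 give
$$h(b)\le J_b:=I_t(\theta_b;Y_{t,b})\le22\rho\delta_b. \tag{7}$$
Outcomes of actions with known means carry no information.

Under Condition (A), put $V=v(u)$, so that $V\ge h(D)\ge\eta^2/5$. We claim that
$$v(z)=0,\qquad v(d)\le V\ \ (d\in D),\qquad v(a)\le V+44\rho\delta_a\ \ (a\notin C). \tag{8}$$
The first part is immediate from (A1). By (A1), (A2) and (7), the other two follow once we show that $v(a)\le V+\sum_{b\in B'}J_b$ for every $a$, where $B'=N(a)\cap B$.

This is clear for $v=\mathbf Gh$, where $V=h(D)$. For $v=g$, write $Y_D$ and $Y_{B'}$ for the outcomes of these sets in round $t$. Then
$$g(a)\le I_t(A^*;Y_D)+I_t(A^*;Y_{B'}\mid Y_D)\le V+I_t(\theta;Y_{B'}\mid Y_D)=V+\sum_{b\in B'}J_b .$$
Here we used the chain rule, the fact that $A^*$ is a function of $\theta$, and the independence of the pairs $(\theta_a,Y_{t,a})$.

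Now let $\pi$ be any distribution that is not supported on $C$, and put $W=\sum_{a\notin C}\pi(a)\delta_a>0$. Form $\pi'$ by moving all mass outside $C$ to $u$. Write $x=\pi^\top\Delta$ and $y=\pi^\top v$, and define $x',y'$ likewise from $\pi'$. By (4) and (8),
$$x\ge x'+W/2,\qquad y\le y'+44\rho W. \tag{9}$$
Steps 3 and 4 show that such a $\pi$ is never optimal.

**Step 3: IDS-N under (A).** Suppose that $\pi$ attains the minimal ratio $\Psi$, and note that $\Psi\le\Delta(u)^2/V$. Then $x^2=\Psi y$ and $x'^2\ge\Psi y'$. By (9),
$$x'W\le x^2-x'^2\le\Psi(y-y')\le44\rho\Psi W .$$
Since $\pi'$ is supported on $C$, (5) gives $x'>0$ and $\Delta(u)\le2\eta+n\rho\le10x'$. Thus
$$x'\le44\rho\cdot\frac{10x'(2\eta+n\rho)}{\eta^2/5}=2200\Big(\frac{2\rho}\eta+\frac{n\rho^2}{\eta^2}\Big)x'\le2200\,(2\cdot10^{-5}+10^{-10})\,x'<x',$$
which is a contradiction.

**Step 4: IDSN-LP and IDS-LP under (A).** Let $\tau$ be the right-hand side of the constraint. For both policies $\tau\le\alpha^\top v$. By (3) and (8), $\alpha^\top v\le\frac{23}{24}V+44n\rho^2$. Hence
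$$V-\tau\ge\frac{\eta^2}{120}-44n\rho^2\ge\frac{\eta^2}{125}.$$
Suppose that $\pi$ is feasible. If $y'\ge\tau$, then $\pi'$ is feasible and has smaller regret. Otherwise, mix $\pi'$ with the point mass at $u$, giving the latter weight
$$s=\frac{\tau-y'}{V-y'}\in(0,1).$$
The mixture has information exactly $\tau$, so it is feasible. By (9), $s\le44\rho W/(V-\tau)\le5500\rho W/\eta^2$. By (4), the regret of the mixture is at most
$$x'+2\eta s\le x'+11000\,\frac\rho\eta\,W\le x'+0.11\,W<x .$$
In either case $\pi$ is not optimal.

Under (A), all three policies therefore play in $C$ in a quiet round, and they observe no long shot.

**Step 5: IDS-LP under (B).** Call a minimizer of $\Delta$ *greedy*. By (4), greedy actions lie in $C$. If $m=1$, then $O_t>1$ means that the decoy has posterior mean above $1/2$, so it is the only greedy action. Hence, for every $m$, Condition (B) implies that each greedy action observes all of $D$ and no long shot. Its information is at least $h(D)$.

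On the other hand, (3), (6) and (7) give
$$\alpha^\top h\le\tfrac{23}{24}h(D)+22n\rho^2\le h(D).$$
So a point mass at a greedy action is feasible. Every optimal solution is then supported on greedy actions, and no long shot is observed.

**Step 6: the decoys stay unresolved.** By induction on $t$, all of the rounds $1,\dots,T$ are almost surely quiet on the event $E=\{|O_t-2|<1\text{ for all }t\le T\}$.

Let $\mathbb P^0$ be the law conditioned on all decoys being low. The conditioning event has probability $(1+2/m)^{-m}\ge e^{-2}$. Let $\Lambda_t(d)$ be the likelihood ratio, high against low, of the outcomes of $d$ seen before round $t$. Then $O_t=\frac2m\sum_d\Lambda_t(d)$.

Under $\mathbb P^0$, given the history and $A_t$, the factors that update the ratios $\Lambda_t(d)$ are independent. Each has mean $1$ and, by Fact 3, second moment at most $1+22\eta^2$. So the ratios are martingales, distinct ones are uncorrelated, and by (1)
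$$\mathbb E^0\Lambda_T(d)^2\le e^{22\eta^2T}\le(1+m)^{1/8}\le1+\frac m8 .$$
It follows that $\mathrm{Var}^0(O_T)\le\frac4{m^2}\cdot m\cdot\frac m8=\frac12$. The martingale maximal inequality gives $\mathbb P^0(E)\ge1/2$. Hence $\mathbb P(E)\ge e^{-2}/2\ge1/15$.

We always have $\Delta_t\ge0$. In a quiet round, every action has $\Delta_t\ge\frac34n\rho$ by (4) and (5). Therefore
$$R(T,\pi)=\sum_{t=1}^T\mathbb E[\pi_t^\top\Delta_t]\ge\frac T{15}\cdot\frac34n\rho=\frac{\eta T\sqrt n}{2\cdot10^6}.\qquad∎$$

### A.3 Proof of Theorem 1

**Upper bound.** Fix a round, and take $Q$ and $U$ from Lemma 1 with $\alpha=\alpha_t$. Since $\alpha(a)\le Q(a)$, the mass of $\alpha$ outside $U$ is at most $2K^2/T$. Also $\sum_aQ(a)h(a)=\alpha^\top\mathbf Gh\le\alpha^\top v$. By Fact 2, Cauchy–Schwarz and Lemma 1,
$$\alpha^\top\Delta\le\frac{2K^2}T+\sqrt{\sum_{a\in U}\frac{\alpha(a)}{Q(a)}}\sqrt{\sum_{a\in U}Q(a)\alpha(a)e(a)^2}\le\frac{2K^2}T+2\sqrt{\mu_T\,\alpha^\top v}. \tag{10}$$

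IDSN-LP has $\pi^\top\Delta\le\alpha^\top\Delta$ and $\pi^\top v\ge\alpha^\top v$. So it satisfies $\pi^\top\Delta\le 2K^2/T+2\sqrt{\mu_T\,\pi^\top v}$.

For IDS-N there are two cases. If $\alpha^\top\Delta\ge4K^2/T$, then (10) shows that $\alpha$ has ratio at most $16\mu_T$, and so does $\pi$. Otherwise, Lemma 2 gives $\pi^\top\Delta\le8K^2/T$.

Both policies thus satisfy $\pi^\top\Delta\le8K^2/T+4\sqrt{\mu_T\,\pi^\top v}$, and Fact 1 completes the proof.

**Lower bound.** If $\mu_T\le2$, use Lemma 4. Otherwise, let $S$ attain $\mu_T$. Let $z$ be a sink of $S$, let $u$ be a sink of $S\setminus\{z\}$, and put $D=\{u\}$.

Let $P(a)\in[1,T]$ be as in (2). Eight intervals of the form $[\lambda,\lambda T^{1/8}]$ cover $[1,T]$. For one of them, the set
$$B=\{a\in S\setminus\{z,u\}:\lambda\le P(a)\le\lambda T^{1/8}\}$$
has size $n\ge(\mu_T-2)/8\ge\mu_T/24$.

Condition (A1) holds by the choice of $z$ and $u$. By (2), the weights $w_b=P(b)/\lambda$ meet the hypothesis of Lemma 5. That lemma gives a decoy prior with $H(\alpha_1)\le1$. Proposition 2 gives regret at least $c\sqrt{nT}$, and Lemma 3 gives the bound for TS-N. ∎

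### A.4 Proof of Corollary 2

The upper bound follows from Theorem 1, Proposition 1, $\mu_T\le K$ and $H(\alpha_1)\le\log K$.

For the lower bound, let $C$ be a transitive tournament on $\lceil K/2\rceil$ actions, with sink $z$ and source $u$, and put $D=C\setminus\{z\}$. Split the other $\lfloor K/2\rfloor$ actions into $\beta$ disjoint transitive tournaments whose sizes differ by at most one. Let each of these actions also observe all of $C$. The graph has independence number $\beta$, and for $\beta=1$ it is the transitive tournament.

Let $\ell=1+\lfloor\frac18\log_2T\rfloor$. Let $B$ contain the lowest $\ell$ actions of each of the $\beta$ tournaments, or the whole tournament if it is smaller. Then $n=\min\{\lfloor K/2\rfloor,\beta\ell\}$.

Give the $j$-th lowest action in each tournament the weight $2^{j-1}\le T^{1/8}$. The long shots that it observes have total weight $2^j-1$, so Lemma 5 applies. Proposition 2 gives regret at least $c\sqrt{nT\log(1+m)}$, and $1+m=\lceil K/2\rceil\ge\sqrt K$. ∎

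### A.5 Proof of Theorem 2

**Upper bound.** Fix a round, and let $i$ minimize $(\mathbf Gh)(i)$. Then $\pi^\top v\ge(\mathbf Gh)(i)$, and the constraint gives $\pi^\top v\ge\alpha^\top h$. At most $\kappa-1$ actions lie outside $N(i)$. Since $\alpha$ is feasible, Fact 2 and Cauchy–Schwarz give
$$\begin{aligned}\pi^\top\Delta&\le\sum_{a\in N(i)}\alpha(a)e(a)+\sum_{a\notin N(i)}\alpha(a)e(a)\\&\le\sqrt{(\mathbf Gh)(i)/2}+\sqrt{(\kappa-1)\,\alpha^\top h/2}\\&\le\big(1+\sqrt{\kappa-1}\big)\sqrt{\pi^\top v/2}\ \le\ \sqrt{\kappa\,\pi^\top v}.\end{aligned}$$
Now apply Fact 1.

**Lower bound.** If $\kappa\le2$, use Lemma 4. Otherwise, let $u$ have minimum out-degree and put $D=\{u\}$. Let $z$ be one of the $\kappa-1$ actions outside $N(u)$, and let $B$ consist of the others. Then $n=\kappa-2\ge\kappa/3$, and Condition (B) holds.

Take $\eta=1/(20\sqrt T)$ and $\delta_b=1/4$. Since $T\ge K^2$, we have $8\eta\le1/4$ and $q_b\le10^{-5}n^{-3/2}$. So (1) holds, and $H(\alpha_1)\le\log2+\sum_b3q_b^{4/5}\le1$. Proposition 2 gives regret at least $c\sqrt{\kappa T}$. ∎

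### A.6 Proof of Corollary 3

The upper bound follows from Theorem 2. For the lower bound, let $C$ be the clique of size $\lceil K/2\rceil$, with any $z\in C$, and let $B$ be the other clique. Condition (B) holds.

Take $\delta_b=1/4$ and $\eta=\frac1{20}\sqrt{\log(1+m)/T}$. Then $\eta\le\sqrt{\log K}/(20K)\le1/32$ and $\sum_bq_b=4\cdot10^{-5}\eta\sqrt n\le1/8$, so (1) holds. Proposition 2 gives regret at least $c\sqrt{KT\log K}$. ∎

### A.7 Proof of Theorem 3

Every coordinate of $v_t$ is at least $r_t\sum_ah_t(a)$. Together with the constraint, Fact 2 and the feasibility of $\alpha_t$, this gives
$$\pi_t^\top v_t\ge\max\Big\{\alpha_t^\top h_t,\ r_t\sum_ah_t(a)\Big\}\ge2\max\{1/K,\,r_t\}\,(\pi_t^\top\Delta_t)^2 .$$
Apply Fact 1. ∎

### A.8 Proof of Theorem 4

Let $D$ be the vertex set of the star and $u$ its center, so that $m=\lfloor K/2\rfloor$. Let $z$ be an isolated action, and let $B$ consist of the remaining $n\ge K/4$ actions. Take $\eta=1/(20\sqrt T)$ and $\delta_b=1/4$. Since $T\ge K^4$,
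$$q_b=\frac{10^{-5}}{5\sqrt{nT}}\le10^{-5}K^{-5/2}.$$
So (1) holds, and Lemma 3 proves the claim about TS-N. Condition (A) holds on $G_1$, so Proposition 2 proves the lower bound.

It remains to treat the IDS policies on $G_0$, where $v_t=h_t$. By Fact 2, each of them satisfies $(\pi_t^\top\Delta_t)^2\le\frac K2\pi_t^\top h_t$. Fact 1 gives
$$R(T,\pi)\le\sqrt{KT\,\mathcal I/2},\qquad\mathcal I=\mathbb E\sum_{t=1}^Th_t(A_t).$$
We show that $\mathcal I\le1/(2K)$, using $h_t(a)\le I_t(\theta_a;Y_{t,a})$.

The action $z$ contributes nothing. By the chain rule, the plays of a long shot $b$ contribute at most $H_2(q_b)$. By Lemma 3, all long shots together contribute at most $3\cdot10^{-4}/K$.

By Fact 3, a play of a decoy in round $t$ contributes at most $22\eta^2M_t$, where $M_t=\max_dp_t(d)$. Let $p_0=2/(m+2)\le4/K$, and put
$$X_t=p_0^2+\sum_{d\in D}(p_t(d)-p_0)^2 .$$
Then $X_1=p_0^2$ and $M_t^2\le2X_t$. Each $p_t(d)$ is a martingale, and on $G_0$ at most one of them changes in a round. By Fact 3,
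$$\mathbb E_tX_{t+1}\le X_t+22\eta^2M_t^2\le(1+44\eta^2)X_t .$$
For $t\le T$ this gives $\mathbb EX_t\le e^{0.11}p_0^2\le2p_0^2$, and so $\mathbb EM_t\le2p_0\le8/K$. The decoys therefore contribute at most $22\eta^2T\cdot8/K=0.44/K$.

Thus $\mathcal I\le1/(2K)$, and $R(T,\pi)\le\sqrt T/2$ on $G_0$. ∎
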